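\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ra}{\rightarrow}
\newcommand{\mc}{\mathcal}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{exm}{Example}
\allowdisplaybreaks

\begin{document}

\title{Two-Receiver Broadcast Channels with Asymptotically I.I.D.\ Outputs, Sato's Bound, and Duality with Distributed Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete memoryless broadcast channel with private messages is studied under the requirement that the outputs of all receivers, taken together, be asymptotically i.i.d.\ in the sense of entropy rate. The capacity region is determined in single-letter form, with bounded auxiliary alphabets, for every channel with two receivers. With more receivers the result holds when the support of the output distribution satisfies a connectivity condition, for example when it is full. The region is Marton's region restricted to auxiliary variables that obey the Markov chains of distributed source coding. Two consequences involve no output constraint. First, on every two-receiver channel, a rate pair that meets Sato's sum-rate bound is achievable if and only if it lies in Marton's inner bound. Second, for two terminals, or more under the same connectivity condition, a broadcast channel attains the rate of full cooperation if and only if the dual distributed source coding problem does. This happens exactly when a single-letter condition holds. In that case one sequence of codes solves both problems, with the roles of encoders and decoders exchanged.
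\end{abstract}

\section{Introduction}

Consider two basic multiterminal systems. In the broadcast channel (BC), one encoder maps several messages to a channel input, and separate decoders map their outputs back to messages. In distributed source coding (DSC), separate encoders map correlated sources to messages, and one decoder maps the messages to a reconstruction. The two systems use mappings of the same form in opposite orders. Their standard inner bounds, due to Marton \cite{marton} and to Berger and Tung \cite{berger,tung}, also share one sum-rate expression.

Pradhan and Ramchandran \cite{pr} developed this resemblance into \emph{functional duality}: if an optimizing distribution of one bound satisfies the Markov chains of the other, it optimizes both, for suitable cost and distortion measures. Stankovi\'c, Cheng and Xiong \cite{scx} treated the Berger--Yeung problem \cite{by} and the semi-deterministic BC, where both bounds are tight. Choi \cite{choi}, whose paper is our starting point, extended that case to correlated messages, and cooperating terminals were treated in \cite{gpk}. The aim behind this line of work is that an optimal code for one problem should, when reversed, be an optimal code for the other. The theorems, however, compare single-letter formulas. Gupta and Verd\'u \cite{gv} studied the reversal of actual codes for a single sender and receiver. For the BC and DSC three questions remain:
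\begin{itemize}
\item Can one code serve in both directions?
\item Are the Markov conditions necessary, or can multi-letter codes do without them?
\item Does duality hold for the true limits, and not only for the inner bounds?
\end{itemize}

The difficulty lies in the converse for the BC. A code that works in both directions must have the sum rate that fully cooperating receivers would attain. We therefore need to know when a BC meets the cooperative bound of Sato \cite{sato}. That bound gives the sum capacity of the Gaussian vector BC \cite{cs,yc}, and its tightness is also the issue in Tian and Shamai's interpretation of partial information decomposition \cite{ts}. For discrete channels we know of no earlier general criterion. Marton's bound can be strictly suboptimal, as Huang, Liu and Liu recently proved \cite{hll}. The outer bound of Nair and El Gamal \cite{ne} can be loose \cite{ggny}, and auxiliary-receiver bounds have been shown tight for special classes \cite{gln}. The general characterization of Salek and Smith \cite{ss} needs auxiliary alphabets of unbounded size.

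In this paper, we solve a larger problem. A code at the cooperative rate has a joint output whose entropy rate is that of an i.i.d.\ sequence, as for good point-to-point codes \cite{hv,sv}. We call any code with this property \emph{white}, whatever its rate. Whiteness is a normalized form of stealth \cite{hk} against an observer of all the outputs. Theorem~\ref{thm:main} gives the capacity region of white codes in single-letter form, with cardinality bounds. It holds for every two-receiver channel. For more receivers it needs a connectivity condition on the support of the output distribution, which full support satisfies. The condition cannot simply be dropped.

As a result, on every two-receiver channel, Marton's bound contains all achievable rate pairs that meet Sato's sum-rate bound (Theorem~\ref{thm:sato}). We also answer the three questions above, for two terminals and, under the connectivity condition, for more. Reversible codes exist exactly when single-letter Markov conditions hold, and this is the case as soon as either problem attains the cooperative rate (Theorem~\ref{thm:dual}).

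The converse selects an extremal object in a class that contains all white codes, and shows that it becomes memoryless on a short block once suitable side information is revealed. Several ingredients are borrowed. Adding a variable that makes the terminals conditionally independent goes back to Ozarow \cite{ozarow} and to Wagner and Anantharam \cite{wa}. Conditioning on a few coordinates to remove dependence is the idea of wringing \cite{dueck,ahlswede} and of pinning \cite{montanari}. The extremal choice plays the role of the entropy increment in \cite{tao}. In the direct part, the use of a common component follows Wagner, Kelly and Altu\u{g} \cite{wka}. Channel codes were derived from source codes, by a different method, in \cite{yag}.

Section~\ref{sec:prelim} collects notation and two known lemmas. Section~\ref{sec:summary} states the problem and the capacity theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:sato} treats Sato's bound and gives two examples. Duality is the subject of Section~\ref{sec:dual}, and Section~\ref{sec:concl} concludes.

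\section{Preliminaries}\label{sec:prelim}

All alphabets are finite and logarithms are to base two. There are $K\ge2$ terminals, indexed by $\mc K=\{1,\dots,K\}$. We write $Y=(Y_1,\dots,Y_K)$ and $\mc Y=\mc Y_1\times\dots\times\mc Y_K$. For $A\subseteq\mc K$ we put $R(A)=\sum_{k\in A}R_k$ and $M_A=(M_k)_{k\in A}$, and similarly for other variables. Time is written in parentheses. Thus $Y(i)$ is the output tuple at time $i$, $Y(J)=(Y(i))_{i\in J}$, and $Y^n=(Y(1),\dots,Y(n))$.

We fix a channel $W(y|x)$ and an input distribution $P_X$, and let $P(x,y)=P_X(x)W(y|x)$. The pair $(X,Y)$, without a time index, has distribution $P$.

\begin{dfn}\label{def:regular}
Let $\mc S\subseteq\mc Y$ be the support of $P_Y$.
\begin{itemize}
\item Join two points of $\mc S$ if they agree in at least one coordinate. The \emph{common part} $Y_0$ is the label of the connected component containing $Y$ \cite{gk}. Points outside $\mc S$ receive one extra label, so that $Y_0$ is a function on all of $\mc Y$.
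\item $P_Y$ is \emph{regular} if any two points of a component are connected by a path in $\mc S$ whose consecutive points differ in only one coordinate.
\end{itemize}
\end{dfn}

On $\mc S$, the common part is a function of each $Y_k$. If $K=2$, every distribution is regular, because points that agree in one coordinate can differ only in the other. For any $K$, a distribution with full support is regular.

The \emph{total correlation} of $V_1,\dots,V_r$ given $G$ is
\[
\TC(V_1,\dots,V_r|G)=\sum_{a=1}^rH(V_a|G)-H(V_1,\dots,V_r|G).
\]
It is a divergence. Hence it is nonnegative, and it does not increase when each $V_a$ is replaced by a function of $(V_a,G)$.

Besides textbook facts \cite{ek}, we use the following two results.

\begin{lem}[Strong functional representation \cite{le}]\label{lem:sfrl}
For finite random variables $(V,V')$ there are a finite random variable $\Omega$, independent of $V$, and a function $g$ such that we may take $V'=g(V,\Omega)$, with
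$I(V;\Omega|V')\le\log(I(V;V')+1)+4$.
\end{lem}

\begin{lem}[Blowing up \cite{blow,mcd}]\label{lem:blow}
Let $\mu$ be a product distribution on $\mc Y^n$, let $\mu(F)\ge e^{-n\delta}$, and let $t>0$. A word drawn from $\mu$ is within Hamming distance $n(\sqrt{\delta/2}+t)$ of $F$ with probability at least $1-e^{-2nt^2}$.
\end{lem}

\section{Problem Formulation and Summary of Result}\label{sec:summary}

A \emph{code} of length $n$ consists of a message set $\mc M=\mc M_1\times\dots\times\mc M_K$ and mappings
\[
\psi:\mc M\ra\mc X^n,\qquad \varphi_k:\mc Y_k^n\ra\mc M_k\quad(k\in\mc K).
\]
We write $\varphi(y^n)=(\varphi_k(y_k^n))_{k\in\mc K}$. A sequence of codes with lengths tending to infinity has \emph{rate} $R=(R_1,\dots,R_K)$ if $\frac1n\log|\mc M_k|\ra R_k$ for all $k$. By convention $|\mc M_k|=1$ when $R_k=0$. The converse in Section~\ref{sec:converse} does not use this convention.

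\begin{dfn}
Let $M$ be uniform on $\mc M$, and let $Y^n$ be the output of the memoryless channel $W$ on input $X^n=\psi(M)$. Here $\psi$ may use private randomness.
\begin{itemize}
\item The sequence is \emph{reliable} if $\Pr\{\varphi(Y^n)\ne M\}\ra0$ and $\frac1n\sum_iP_{X(i)}\ra P_X$.
\item It is \emph{white} if $\frac1nH(Y^n)\ra H(Y)$.
\end{itemize}
The region $\mc R(P)$ consists of all nonnegative tuples that are dominated, coordinate by coordinate, by the rate of a reliable white sequence.
\end{dfn}

The same mappings, applied in the opposite order, form a distributed source code.

\begin{dfn}
A sequence of deterministic codes is \emph{faithful} if, for $Y^n$ i.i.d.\ according to $P_Y$, the joint type of $(\psi(\varphi(Y^n)),Y^n)$ converges to $P$ in probability. It is \emph{reversible} if it is both faithful and reliable.
\end{dfn}

\begin{dfn}
A tuple $U=(U_0,U_1,\dots,U_K)$ of finite random variables, jointly distributed with $(X,Y)$, is \emph{admissible} if $U\ra X\ra Y$ is a Markov chain and
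\begin{equation}\label{eq:adm}
p(u|y)=p(u_0|y_0)\prod_{k\in\mc K}p(u_k|y_k,u_0)\qquad(y\in\mc S).
\end{equation}
\end{dfn}

Our main result is the following.

\begin{thm}\label{thm:main}
Suppose that $P_Y$ is regular, as it always is when $K=2$. Then $\mc R(P)=\mc R^*(P)$, where
\begin{equation}\label{eq:region}
\mc R^*(P)=\bigcup_{U\text{ admissible}}\bigl\{R\ge0:\ R(A)\le I(U_0,U_A;Y)\text{ for all nonempty }A\subseteq\mc K\bigr\}.
\end{equation}
The union is unchanged if we require $|\mc U_0|\le|\mc X|+2^K$ and $|\mc U_k|\le|\mc X|+|\mc Y_k|+2^{K-1}$.
\end{thm}

\begin{rem}\label{rem:marton}
For admissible $U$ we have $I(U_0;Y)=I(U_0;Y_k)=I(U_0;Y_0)$ for every $k$, and
\begin{equation}\label{eq:martonform}
I(U_0,U_A;Y)=I(U_0;Y_0)+\sum_{k\in A}I(U_k;Y_k|U_0)-\TC\bigl((U_k)_{k\in A}|U_0\bigr).
\end{equation}
These are Marton's rate expressions, while \eqref{eq:adm} is the Berger--Tung factorization with a common component \cite{wka}. If $Y_0$ is constant, $U_0$ is a time-sharing variable.
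\end{rem}

\begin{rem}
One may instead leave the input free and require $\frac1nD(P_{Y^n}\|Q^n)\ra0$ for a given regular $Q$. The capacity region is then the union of $\mc R^*(P)$ over all inputs with $P_Y=Q$. Indeed, this requirement implies whiteness along any subsequence on which the average input distribution converges. Conversely, the white codes constructed below have all their output letters in $\mc S$, so their normalized divergence vanishes.
\end{rem}

\begin{rem}\label{rem:auto}
For any reliable sequence, Fano's inequality gives
\[
nR(\mc K)-o(n)\le I(X^n;Y^n)=H(Y^n)-nH(Y|X)+o(n)\le nI(X;Y)+o(n).
\]
Thus $R(\mc K)\le I(X;Y)$, and equality forces the sequence to be white. At lower sum rates whiteness is an additional restriction.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove the two inclusions in turn. The Appendix establishes the cardinality bounds and shows that $\mc R^*(P)$ is closed.

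\subsection{Achievability of $\mc R^*(P)$}

We first build a source code and then make it reversible. Regularity is not needed in this subsection.

\begin{lem}\label{lem:source}
If $R\in\mc R^*(P)$ and $R(\mc K)=I(X;Y)$, there is a faithful sequence of rate $R$.
\end{lem}

\emph{Proof:} If $R=0$, then $X$ and $Y$ are independent, and a fixed word of type close to $P_X$ suffices. Otherwise take an admissible $U$ satisfying the inequalities in \eqref{eq:region}. These inequalities remain true if $U_k$ is made constant whenever $R_k=0$. Such terminals send nothing, and below $k$ ranges over $\mc K_+=\{k:R_k>0\}$.

Since $I(U;Y)\ge I(X;Y)$ and $U\ra X\ra Y$, we have $I(U;Y)=I(X;Y)$ and $X\ra U\ra Y$.

Fix a length $\ell$. Apply Lemma~\ref{lem:sfrl} to $(Y_0^\ell,U_0^\ell)$, and to each $(Y_k^\ell,U_k^\ell)$ conditionally on each value of $U_0^\ell$. This gives mutually independent variables $\Omega_0$ and $\Omega_k$, independent of $Y^\ell$, with
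\[
U_0^\ell=g_0(Y_0^\ell,\Omega_0),\qquad U_k^\ell=g_k(Y_k^\ell,U_0^\ell,\Omega_k).
\]
By \eqref{eq:adm}, $(U^\ell,Y^\ell)$ has the correct i.i.d.\ distribution. Let $\Omega$ collect these variables. Given $\Omega$, encoder $k$ can compute $V_k=(U_0^\ell,U_k^\ell)$.

Given $(Y_0^\ell,U_0^\ell)$, the variable $\Omega_0$ is independent of $(Y^\ell,U^\ell)$. Given $(Y_k^\ell,V_k)$, the variable $\Omega_k$ is independent of $(Y^\ell,U^\ell)$ and the other components of $\Omega$, taken jointly. The chain rule therefore gives
\[
I(\Omega;Y^\ell|U^\ell)\le I(\Omega_0;Y_0^\ell|U_0^\ell)+\sum_kI(\Omega_k;Y_k^\ell|V_k)=O(\log\ell).
\]
Hence, for nonempty $A\subseteq\mc K_+$,
\begin{align*}
H(V_{\mc K_+}|\Omega)&=I(U^\ell,\Omega;Y^\ell)=\ell R(\mc K_+)+O(\log\ell),\\
H(V_A|\Omega)&=I(V_A,\Omega;Y^\ell)\ge\ell I(U_0,U_A;Y)\ge\ell R(A).
\end{align*}
Subtracting, we get $H(V_A|V_{\mc K_+\setminus A},\Omega)\le\ell R(A)+O(\log\ell)$ for all such $A$.

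Now use many independent blocks. By the Slepian--Wolf theorem with side information $\Omega$, the decoder recovers all the $V_k$ with high probability at rates $R_k+O(\ell^{-1}\log\ell)$. It then generates $X$ from $U$ letter by letter. Apart from decoding errors, the resulting pairs are i.i.d.\ according to $P$. Fixing a good realization of all the randomness and letting $\ell\ra\infty$ proves the lemma. \done

\begin{lem}\label{lem:reverse}
If a faithful sequence of rate $R$ exists and $R(\mc K)=I(X;Y)$, then a reversible sequence of rate $R$ exists.
\end{lem}

\emph{Proof:} Let $F$ be the set of $y^n\in\mc S^n$ for which the joint type of $(\psi(\varphi(y^n)),y^n)$ is within $\epsilon_n$ of $P$. Here $\epsilon_n\ra0$ so slowly that $P_Y^n(F)\ra1$. Put $F_m=F\cap\varphi^{-1}(m)$. Counting by types gives, uniformly,
\[
P_Y^n(y^n)=2^{-nH(Y)+o(n)}\quad(y^n\in F),\qquad |F_m|\le2^{nH(Y|X)+o(n)}.
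\]
Call $m$ \emph{heavy} if $P_Y^n(F_m)\ge1/(n|\mc M|)$. The heavy sets $F_m$ have total probability $1-o(1)$, and each has probability at most $2^{-nI(X;Y)+o(n)}$. So the heavy tuples form a fraction $\beta=2^{-o(n)}$ of $\mc M$.

Let $m$ be heavy. Then $\psi(m)$ has type $P_X+o(1)$ and $|F_m|\ge2^{nH(Y|X)-o(n)}$. Each word of $F_m$ has $o(n)$ letters that are impossible under the input $\psi(m)$; replace them by possible ones. This map is at most $2^{o(n)}$-to-one, and each image has probability $2^{-nH(Y|X)+o(n)}$ given $\psi(m)$. By Lemma~\ref{lem:blow} there is $r=o(n)$ such that the channel output lies within distance $r$ of $F_m$ with probability $1-o(1)$, uniformly over heavy $m$. In that event $m_k$ belongs to the list
\[
L_k=\{\varphi_k(y_k^n):\ y_k^n\text{ is within distance }r\text{ of }Y_k^n\}.
\]
These lists have size at most some integer $L=2^{o(n)}$.

If $M$ is uniform on the heavy tuples, then $H(M_k)\ge\log|\mc M_k|+\log\beta$. Fano's inequality for lists then gives $R_k\le I(X;Y_k)$. In particular $I(X;Y_k)>0$ whenever $R_k>0$.

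\head{Codebook Generation} Regard $\mc M$ as a product of cyclic groups. With positive probability, $\lceil n^2/\beta\rceil$ random translates of the heavy set cover $\mc M$. We can thus choose shifts $t(m)$, taking $2^{o(n)}$ values, such that $m-t(m)$ is always heavy and $t(m)=0$ for heavy $m$. Let $\sigma_k:\mc M_k\ra\{1,\dots,nL\}$ be a uniformly random function.

For each $k$ with $R_k>0$, take a point-to-point code for receiver $k$ that carries a shift and a value of $\sigma_k$. Give it a length $n'=o(n)$, with $n'\ra\infty$, such that its rate is at most $I(X;Y_k)/2$. Random coding with $P_X$, joint typicality decoding and expurgation yield vanishing maximal error. If this decoder is fed an i.i.d.\ $P_{Y_k}$ word, it finds no jointly typical codeword with probability $1-o(1)$, by the union bound.

\head{Encoding} The new word $\psi'(m)$ is $\psi(m-t(m))$ followed by one short codeword for each $k$ with $R_k>0$. That codeword carries $t(m)$ and $\sigma_k(m_k-t_k(m))$.

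\head{Decoding} The new mapping $\varphi_k'$ first runs the short decoder on its slot. If no codeword is found, it applies $\varphi_k$ to the first $n$ letters. Otherwise it selects an element of $L_k$ with the announced value of $\sigma_k$ and adds the $k$th component of the announced shift. If there is no such element, its output is arbitrary.

\head{Probability of Error Analysis} On the channel, $L_k$ is independent of $\sigma_k$. A wrong element therefore has the correct hash value with probability at most $1/n$. Some fixed choice of the $\sigma_k$ makes the code reliable, since all its codewords have type $P_X+o(1)$.

On the i.i.d.\ source, with probability $1-o(1)$ no short codeword is found and $\varphi(Y^n)$ is heavy. The new reconstruction then agrees with the old one in the first $n$ letters, and only $o(n)$ letters follow. So the code is also faithful. \done

Now let $R\in\mc R^*(P)$, with an associated admissible $U$. Put $f(\emptyset)=0$ and $f(A)=I(U_0,U_A;Y)$ otherwise. This function is monotone, and it is submodular by \eqref{eq:martonform}. Hence $R$ is dominated by a base $R'$ of the polymatroid of $f$ \cite{edmonds}. That is, $R'(A)\le f(A)$ for all $A$ and $R'(\mc K)=I(U;Y)$.

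Apply Lemmas~\ref{lem:source} and~\ref{lem:reverse} with $(U,Y)$ in place of $(X,Y)$, taking the support of $U$ as the input alphabet. We obtain a reliable sequence of rate $R'$ for the channel $p(y|u)$. It is white by Remark~\ref{rem:auto}. Since $U\ra X\ra Y$, the encoder realizes this channel over $W$ by passing each letter through $p(x|u)$. The average input distribution then tends to $P_X$. Therefore $R\in\mc R(P)$. \done

\subsection{The Converse}\label{sec:converse}

Assume that a reliable white sequence of rate $R$ exists. We place it in a class that is preserved when side information is revealed.

A \emph{system} of length $n$ is a collection $(G,M,X^n,Y^n)$ of finite random variables, with $M=(M_1,\dots,M_K)$, in which $Y^n$ has distribution $W^n(\cdot|X^n)$ given $(G,M,X^n)$. Put
\[
h_A=\frac1nH(Y^n|M_A,G),\qquad h_k=h_{\{k\}},\qquad \Phi=\sum_{k\in\mc K}h_k.
\]
A sequence of systems with $n\ra\infty$ is \emph{good} if
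\begin{align}
&\frac1n\sum_iP_{X(i)}\ra P_X,\label{eq:g1}\\
&\sum_kH(M_k|Y_k^n,G)-H(M|Y^n,G)=o(n),\label{eq:g2}\\
&H(Y^n|Y_0^n,G)\ge nH(Y|Y_0)-o(n),\label{eq:g3}\\
&h_A\le H(Y)-R(A)+o(1)\quad\text{for all nonempty }A.\label{eq:g4}
\end{align}
The left side of \eqref{eq:g2} is the conditional divergence between $p(m|y^n,g)$ and $\prod_kp(m_k|y_k^n,g)$, so it is nonnegative.

The given codes, with constant $G$, form a good sequence. Fano's inequality gives \eqref{eq:g2} and also $I(M_A;Y^n)\ge nR(A)-o(n)$, which yields \eqref{eq:g4}. Whiteness and $H(Y_0^n)\le nH(Y_0)+o(n)$ give \eqref{eq:g3}.

Let $\Phi^*$ be the infimum of $\liminf\Phi$ over all good sequences. By a diagonal argument there is a good sequence with $\Phi\ra\Phi^*$. We work with such an \emph{extremal} sequence.

We may permute the times by an independent uniform permutation and adjoin the permutation to $G$. This changes none of the quantities above. Afterwards the distribution of $(X(i),Y(i))$ does not depend on $i$ and tends to $P$. Moreover, entropies conditioned on $G$ are invariant under permutations of the times. We refer to this as \emph{symmetry}.

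\head{Step 1 (Nearly memoryless posteriors)} We show that the extremal sequence can be chosen so that
\begin{equation}\label{eq:flat}
H(Y(i)|M_k,G)\le h_k+o(1)\qquad\text{for all $i$ and $k$}.
\end{equation}
By symmetry, $e_A(i)=H(Y(i)|Y^{i-1},M_A,G)$ is nonincreasing in $i$. Its average is $h_A$. Let $a=\lfloor n/2\rfloor$, adjoin $Y^a$ to $G$, and keep only the times $i>a$.

This gives a good sequence. Condition \eqref{eq:g1} holds by symmetry, and the left side of \eqref{eq:g2} does not increase. Condition \eqref{eq:g3} follows by subtracting $H(Y^a|Y_0^n,G)\le aH(Y|Y_0)+o(n)$. The new $h_A$ is the average of $e_A(i)$ over $i>a$, so it is at most the old one.

By extremality, each $h_k$ decreases by only $o(1)$. The average of $e_k(i)$ over $i\le a$ is therefore also $h_k+o(1)$, and so $e_k(a+1)\le h_k+o(1)$. This is \eqref{eq:flat} for the new sequence, which is again extremal. We symmetrize it and use it from now on, writing $n$ for its length.

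\head{Step 2 (The auxiliary variables)} Fix $\eta>0$. The $o(\cdot)$ terms below may depend on $\eta$. Partition the distributions on $\mc Y$ into finitely many cells such that entropy varies by at most $\eta$ on the convex hull of each cell. Let $\mc U$ be the set of cells.

Let $U_k(i)$ be the cell containing the conditional distribution of $Y(i)$ given $(M_k,G)$. It is a function of $(M_k,G)$, and by \eqref{eq:flat},
\begin{equation}\label{eq:quant}
H(Y(i)|U_k(i))\le h_k+\eta+o(1).
\end{equation}
Put $Z(i)=(U_{\mc K}(i),Y(i))$. Its alphabet $\mc Z$ does not depend on $n$.

Let $\kappa(1),\dots,\kappa(n)$ be uniform on $\mc K$, independent of each other and of the system. Define
\[
T(i)=\bigl(\kappa(i),\,Y_0(i),\,(Y_k(i))_{k\ne\kappa(i)}\bigr).
\]
Thus $T(i)$ hides the output of one randomly chosen receiver. Symmetry extends to $Z(i)$ and $T(i)$.

We shall compare the true distribution $p$ with
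\begin{equation}\label{eq:q}
q(g,y^n,m)=p(g,y_0^n)\prod_ip(y(i)|y_0(i))\prod_kp(m_k|y_k^n,g),
\end{equation}
where undefined conditional distributions are chosen arbitrarily. Under $q$ we define $Z(i)$ and $T(i)$ by the same functions as under $p$, again with independent uniform $\kappa(i)$. We have
\begin{align*}
D(p\|q)={}&\Bigl[\sum_iH(Y(i)|Y_0(i))-H(Y^n|Y_0^n,G)\Bigr]\\
&+\Bigl[\sum_kH(M_k|Y_k^n,G)-H(M|Y^n,G)\Bigr].
\end{align*}
By \eqref{eq:g1}--\eqref{eq:g3}, this equals $n\Gamma$ with $\Gamma\ra0$.

\head{Step 3 (A short block with nearly independent letters)} Let the integer $N$ tend to infinity so slowly that $\ell=\lfloor n/N^{N+2}\rfloor$ satisfies
\begin{equation}\label{eq:slow}
\ell\ra\infty,\qquad n\Gamma=o(\ell).
\end{equation}
Split the times into three sets $B$, $C$ and $E$, with $|E|=N^N\ell$ and $|C|=N|E|$. Then $|B|=n-o(n)$. Choose sets $E=J_0\supset J_1\supset\dots\supset J_N$ with $|J_s|=N^{N-s}\ell$, and put
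\[
d_s=H\bigl(Z(j)\,\big|\,G,Y(B),T(C),Z(E\setminus J_s)\bigr),\qquad j\in J_s.
\]
By symmetry $d_s$ does not depend on $j$. It is nonincreasing in $s$ and lies in $[0,\log|\mc Z|]$. Hence $d_s-d_{s+1}\le N^{-1}\log|\mc Z|$ for some $s<N$. For this $s$ define
\[
J=J_s,\qquad G'=\bigl(G,\,Y(B),\,T(C),\,Z(E\setminus J)\bigr).
\]
From now on $j$ denotes any element of $J$.

Expand $H(Z(J)|G')$ by the chain rule, starting with the times in $J_s\setminus J_{s+1}$. By symmetry each of these $(1-1/N)|J|$ terms is at least $d_{s+1}$. Therefore
\[
\TC\bigl((Z(i))_{i\in J}|G'\bigr)\le|J|\bigl(d_s-(1-1/N)d_{s+1}\bigr)\le\frac{2|J|\log|\mc Z|}N.
\]
Total correlation does not increase under letterwise functions. So, whenever $V(i)$ and $V'(i)$ are fixed functions of $Z(i)$,
\begin{equation}\label{eq:product}
H(V(J)|V'(J),G')=|J|\,H(V(j)|V'(j),G')+o(|J|).
\end{equation}

\head{Step 4 (The short block is good)} The variable $G'$ is a function of $(G,M)$ and of the outputs and indices $\kappa(i)$ at times outside $J$. Hence $(G',M,X(J),Y(J))$ is a system, and its length $|J|\ge\ell$ tends to infinity. Denote its quantities by $h_A'$ and $\Phi'$. We verify the four conditions.

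Condition \eqref{eq:g1} holds by symmetry. Condition \eqref{eq:g4} holds because, by symmetry and the chain rule,
\[
h_A'\le H(Y(j)|M_A,G,Y(B))\le\frac{H(Y(B)|M_A,G)}{|B|}\le\frac n{|B|}h_A=h_A+o(1).
\]

For \eqref{eq:g2}, condition $q$ on $(G,Y(B),T(C),Y(E))$, which determines $Y_0^n$. The hidden letters at the times in $C$ are then independent, their distributions depend only on $T(C)$, and each belongs to a single receiver. By \eqref{eq:q}, the messages are conditionally independent, and the distribution of $M_k$ depends on $Y(J)$ only through $Y_k(J)$. Both properties survive further conditioning on the variables $U_k(E\setminus J)$, since each is a function of $(M_k,G)$. Thus
\[
q(m|y(J),g')=\prod_kq_k(m_k|y_k(J),g')
\]
for some conditional distributions $q_k$. It follows that
\begin{equation}\label{eq:local}
\sum_kH(M_k|Y_k(J),G')-H(M|Y(J),G')
\overset{(a)}{\le}\mathbb E\log\frac{p(M|Y(J),G')}{q(M|Y(J),G')}
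\overset{(b)}{\le}n\Gamma\overset{(c)}{=}o(|J|).
\end{equation}
Here (a) holds because entropy is at most cross-entropy, (b) uses data processing and the chain rule for divergence, and (c) is \eqref{eq:slow}.

It remains to prove \eqref{eq:g3}. Let $C'=C\cup J$, and let $B'$ be the set of all other times. The difference
\[
\sum_{i\in C'}H(Y(i)|T(i))-H\bigl(Y(C')\,\big|\,G,Y(B'),T(C')\bigr)
\]
is a conditional divergence between $p$ and $q$, so it is at most $n\Gamma$. Adding $U_{\mc K}(E\setminus J)$ to the conditioning gives $(G',T(J))$ and lowers the entropy by at most $|E|K\log|\mc U|$. By symmetry, $H(Y(i)|G',T(J))$ is the same for all $i\in C'$. Subadditivity of entropy now gives
\begin{align}
I(Y(j);G'|T(j))&\le H(Y(j)|T(j))-H(Y(j)|G',T(J))\notag\\
&\le\frac{n\Gamma+|E|K\log|\mc U|}{|C'|}=o(1).\label{eq:hidden}
\end{align}

Let $\nu_y$ be the distribution of $G'$ given $Y(j)=y$. Suppose that $y,y'\in\mc S$ differ only in coordinate $k$. They produce the same value of $T(j)$ when $\kappa(j)=k$, and their probabilities are bounded away from zero. By \eqref{eq:hidden} and Pinsker's inequality, $\|\nu_y-\nu_{y'}\|_1\ra0$. Since $P_Y$ is regular, the same holds for any two points of a component. This is the only use of regularity.

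Consequently the distribution of $(G',Y(j))$ is within $o(1)$, in total variation, of one in which the output has distribution $P_Y$ and $G'$ depends on it only through the common part. The conditional entropy of a variable with a fixed alphabet is uniformly continuous in total variation, whatever the alphabet of the conditioning variable. Hence
\begin{equation}\label{eq:common}
H(Y(j)|Y_0(j),G')\ra H(Y|Y_0).
\end{equation}
Together with \eqref{eq:product}, this proves \eqref{eq:g3}.

The new sequence is therefore good. By extremality,
\begin{equation}\label{eq:ext}
\Phi'\ge\Phi-o(1).
\end{equation}

\head{Step 5 (Replacing the messages)} We next show that the $U_k(J)$ retain almost all the information that the messages carry about $Y(J)$. By \eqref{eq:quant} and \eqref{eq:ext},
\begin{align}
\sum_kI(M_k;Y(J)|U_k(J),G')&=\sum_k\bigl[H(Y(J)|U_k(J),G')-|J|h_k'\bigr]\notag\\
&\le|J|\bigl(\Phi+K\eta-\Phi'+o(1)\bigr)\notag\\
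&\le|J|\bigl(K\eta+o(1)\bigr).\label{eq:suff}
\end{align}
For nonempty $A$, we have
\begin{align*}
H(M_A|U_A(J),Y(J),G')&=H(M_A|Y(J),G')-H(U_A(J)|Y(J),G')\\
&\overset{(a)}{\ge}\sum_{k\in A}\bigl[H(M_k|Y(J),G')-H(U_k(J)|Y(J),G')\bigr]-o(|J|)\\
&=\sum_{k\in A}H(M_k|U_k(J),Y(J),G')-o(|J|).
\end{align*}
In (a) we used that \eqref{eq:local} bounds the total correlation of the messages given $(Y(J),G')$. Subtracting this from $H(M_A|U_A(J),G')\le\sum_{k\in A}H(M_k|U_k(J),G')$ and applying \eqref{eq:suff} gives
\[
H(Y(J)|U_A(J),G')-|J|h_A'=I(M_A;Y(J)|U_A(J),G')\le|J|\bigl(K\eta+o(1)\bigr).
\]
By \eqref{eq:product} and the bound \eqref{eq:g4} on $h_A'$,
\begin{equation}\label{eq:rate}
H(Y(j)|U_A(j),G')\le H(Y)-R(A)+K\eta+o(1).
\end{equation}

The left side of \eqref{eq:local} is a divergence, so it does not increase when each $M_k$ is replaced by $U_k(J)$. Applying \eqref{eq:product} once more, we obtain
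\begin{equation}\label{eq:factor}
\sum_kH(U_k(j)|Y_k(j),G')-H(U_{\mc K}(j)|Y(j),G')\ra0.
\end{equation}

\head{Step 6 (Passing to the limit)} The chain $(G',U_{\mc K}(j))\ra X(j)\ra Y(j)$ holds exactly. By the support lemma \cite{ek}, we can reweight the values of $G'$ so that their number is bounded independently of $n$. We do so while preserving the distribution of $(X(j),Z(j))$ and the conditional entropies in \eqref{eq:common}, \eqref{eq:rate} and \eqref{eq:factor}. Reweighting also preserves the Markov chain. Call the resulting variable $U_0$.

All alphabets are now bounded, so the joint distributions converge along a subsequence. In the limit $(X,Y)$ has distribution $P$ and $U\ra X\ra Y$. Relations \eqref{eq:common} and \eqref{eq:factor} become the factorization \eqref{eq:adm}, so $U$ is admissible. By \eqref{eq:rate},
\[
I(U_0,U_A;Y)\ge R(A)-K\eta\qquad\text{for all nonempty }A.
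\]
Hence the tuple with coordinates $\max\{R_k-K\eta,0\}$ lies in $\mc R^*(P)$. Since $\eta$ is arbitrary and $\mc R^*(P)$ is closed, $R\in\mc R^*(P)$. \done

\section{Broadcast Channels That Meet Sato's Bound}\label{sec:sato}

In this section, we consider the ordinary capacity region, with no constraint on inputs or outputs. For two receivers with marginal channels $W_1$ and $W_2$, Sato's bound \cite{sato} states that
\[
R_1+R_2\le C_{\rm Sato}=\min_W\max_{P_X}I(X;Y_1,Y_2).
\]
The minimum is over all joint channels with these marginals. Marton's inner bound \cite{marton,ek} consists of the nonnegative pairs satisfying
\begin{align*}
R_k&\le I(U_0,U_k;Y_k),\qquad k=1,2,\\
R_1+R_2&\le\min_kI(U_0;Y_k)+I(U_1;Y_1|U_0)+I(U_2;Y_2|U_0)-I(U_1;U_2|U_0)
\end{align*}
for some distribution $p(u_0,u_1,u_2,x)$.

\begin{thm}\label{thm:sato}
On every two-receiver discrete memoryless BC, a rate pair with $R_1+R_2=C_{\rm Sato}$ lies in the capacity region if and only if it lies in Marton's inner bound. In particular, the sum capacity equals $C_{\rm Sato}$ if and only if Marton's sum rate does.
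\end{thm}

\emph{Proof:} Marton's bound is achievable, so only the converse needs proof. Fix a minimizing $W$ and take codes whose rates tend to $(R_1,R_2)$ with vanishing error. The error at each receiver depends only on its marginal channel, so the error also vanishes on $W$. Pass to a subsequence on which the average input distribution converges to some $P_X$.

Remark~\ref{rem:auto} gives $C_{\rm Sato}=R_1+R_2\le I(X;Y)\le C_{\rm Sato}$, and so the sequence is white. Theorem~\ref{thm:main} supplies an admissible $U$ satisfying the inequalities in \eqref{eq:region}. By Remark~\ref{rem:marton}, these are Marton's inequalities for $U$. \done

The first example shows that this converse excludes rates that the Nair--El Gamal bound allows. It is built from the CHSH game \cite{chsh}. Games have been embedded in other channels in \cite{qs,lals}.

\begin{exm}
The input is $(s_1,a_1,d_1,s_2,a_2,d_2)\in\{0,1\}^6$, subject to $a_1\oplus a_2=s_1s_2$. Receiver $k$ observes $s_k$ and a pair of bits. The bit in position $a_k$ equals $d_k$, and the other is an independent fair coin. Since $H(Y)\le6$ and $H(Y|X)=2$, we have $C_{\rm Sato}\le4$.

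Take the uniform input and $V_k=(s_k,a_k,d_k)$. Then
\[
I(V_1;Y_1)=I(V_2;Y_2)=I(V_2;Y_2|V_1)=I(V_1;Y_1|V_2)=2.
\]
So the outer bound of \cite{ne} contains $(2,2)$. Also $C_{\rm Sato}=4$, because $I(X;Y)\ge I(V_1;Y_1)+I(V_2;Y_2|V_1)$ for every joint channel.

Nevertheless the sum capacity is less than $4$. Otherwise Theorem~\ref{thm:main} would give an input distribution and an admissible $U$ with $I(U;Y)=I(X;Y)=4$. Then $Y$ is uniform and $Y_0$ is constant. Both $U\ra X\ra Y$ and $X\ra U\ra Y$ hold, so
\begin{equation}\label{eq:post}
p(y|u)=W(y|x)\qquad\text{whenever }p(u,x)>0.
\end{equation}
Condition on a value of $U_0$. The output remains uniform, and $(U_1,Y_1)$ is independent of $(U_2,Y_2)$. By \eqref{eq:post}, the distribution of $Y_k$ given $U_k$ determines $(s_k,a_k)$. Hence $(s_1,a_1)$ and $(s_2,a_2)$ are independent, and each $s_k$ takes both values.

For each $k$ and $s$, choose a value $a_k(s)$ that occurs together with $s_k=s$. Then $a_1(s)\oplus a_2(s')=ss'$ for all four pairs $(s,s')$. Adding these equations modulo two gives $0=1$, a contradiction.
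\end{exm}

The second example shows that $U_0$ cannot be reduced to time sharing, and that regularity cannot be omitted from Theorem~\ref{thm:main}.

\begin{exm}
Let $X=(c,d_1,d_2)$ be three fair bits. Both receivers observe the same bit $b$, obtained from $c$ through a binary symmetric channel with crossover probability $1/4$. Receiver $k$ also observes a pair of bits with $d_k$ in position $c$ and an independent fair coin in the other position. Here $Y_0=b$. The choice $U=(c,d_1,d_2)$ is admissible, so the sum rate $I(X;Y)$ is achievable.

Suppose that an admissible $U$ with $U_0$ independent of $Y$ had $I(U;Y)=I(X;Y)$. Given $(b,U)$, the distribution of the $k$th pair depends only on $(b,U_0,U_k)$, and by \eqref{eq:post} it determines $c$. Since $U_1$ and $U_2$ are independent given $(Y,U_0)$, the bit $c$ is a function of $(Y,U_0)$. Any two inputs with different values of $c$ share a possible output, so $c$ is a function of $U_0$ alone. Then $c$ is independent of $b$, which is false.

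Now add a third receiver with constant output. The common part becomes constant, $P_Y$ is not regular, and $U_3$ can be absorbed into $U_0$. The sum rate $I(X;Y)$ is still attained in $\mc R(P)$, but it is not attained in $\mc R^*(P)$.
\end{exm}

\section{Functional Duality Between Distributed Source Coding and the Broadcast Channel}\label{sec:dual}

The distribution $P$ specifies two problems. The channel problem is to communicate over $W$ with input distribution $P_X$. The source problem is to describe $Y$ by separate encoders so that the reconstruction and the source have joint type close to $P$. The following theorem determines when a single code solves both.

\begin{thm}\label{thm:dual}
Suppose that $P_Y$ is regular, as it always is when $K=2$. For a rate tuple $R$, the following are equivalent.
\begin{enumerate}
\item There is a reversible sequence of rate $R$.
\item $R(\mc K)=I(X;Y)$, and there is a reliable sequence of channel codes of rate $R$.
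\item $R(\mc K)=I(X;Y)$, and $R\in\mc R^*(P)$.
\item $R(\mc K)=I(X;Y)$, and there is a faithful sequence of source codes of rate $R$.
\end{enumerate}
Such a tuple exists if and only if some admissible $U$ satisfies $X\ra U\ra Y$. A reversible sequence has the optimal sum rate in both problems.
\end{thm}

\emph{Proof:} Every reliable sequence has $R(\mc K)\le I(X;Y)$, by Remark~\ref{rem:auto}. For a faithful sequence, let $Y^n$ be i.i.d.\ and $\hat X^n=\psi(\varphi(Y^n))$. Then
\[
\log|\mc M|\ge I(\hat X^n;Y^n)\ge\sum_iI(\hat X(i);Y(i))\ge nI(X;Y)-o(n),
\]
where the last step uses convexity and continuity of mutual information. This proves the optimality claim and shows that 1) implies 2).

Remark~\ref{rem:auto} and Theorem~\ref{thm:main} show that 2) implies 3). Lemma~\ref{lem:source} shows that 3) implies 4), and Lemma~\ref{lem:reverse} shows that 4) implies 1).

Finally, the largest sum rate allowed in \eqref{eq:region} by an admissible $U$ is $I(U;Y)$, attained at any base of the polymatroid. It equals $I(X;Y)$ exactly when $X\ra U\ra Y$. \done

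\begin{rem}
When $K=2$ and $U_0$ is constant, the condition consists of the three chains $U_1\ra Y_1\ra Y_2\ra U_2$, $U\ra X\ra Y$ and $X\ra U\ra Y$, on which the duality of \cite{pr} rests. Theorem~\ref{thm:dual} shows that they are necessary as well as sufficient, once a layer for the common part is included.

If moreover $Y_1$ is a function of $X$, the general condition is equivalent to the existence of $V$ with
\[
Y_1\ra Y_2\ra V,\qquad V\ra X\ra Y,\qquad X\ra(Y_1,V)\ra Y_2.
\]
Take $V=(U_0,U_2)$ in one direction and $(U_1,U_2)=(Y_1,V)$ in the other. This is the Berger--Yeung setting of \cite{scx} and \cite[Theorem 2]{choi}.
\end{rem}

\begin{rem}
The converse also covers correlated messages with $\log|\mc M|=O(n)$. Section~\ref{sec:converse} uses their distribution only through $H(M_A)\ge nR(A)-o(n)$, and Steps 1--6 do not need $R(A)$ to be additive in $A$. By the compactness shown in the Appendix, for regular $P_Y$ and reliable white codes, the limits of $H(M_A)/n$ are all bounded by $I(U_0,U_A;Y)$ for one admissible $U$. For the nearly semi-regular graphs of \cite{choi,cp}, this bounds the growth rates of both vertex sets and of the edge set.
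\end{rem}

\begin{rem}
With the cardinality bounds of Theorem~\ref{thm:main}, the existence of an admissible $U$ with $X\ra U\ra Y$ is a finite system of polynomial equations and inequalities. For rational $P$ with regular $P_Y$, the existence of reversible codes is therefore decidable, by Tarski's decision procedure for the real numbers.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have determined the capacity region of the broadcast channel with asymptotically i.i.d.\ outputs, for two receivers in general and for more receivers when the output distribution is regular. Under this constraint the auxiliary variables of the channel problem obey the Markov chains of the source problem. It follows that on a two-receiver channel, multi-letter coding reaches no point of Sato's sum-rate bound that Marton's scheme misses. It also follows that, for regular output distributions, functional duality holds for actual codes exactly when a single-letter condition is met.

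The converse rests on a limiting argument and gives no explicit size for the gap when the condition fails. The case of three or more receivers with an output distribution that is not regular also remains open.

\appendix[Cardinality Bounds]

Let $U$ be admissible. We use the fact that a linear system with a nonnegative solution has one with no more nonzero entries than there are equations.

First multiply $p(u,x,y)$ by weights $\lambda(u_0)\ge0$. Require that the distribution of $X$ and the $2^K-1$ entropies $H(Y|U_0,U_A)$ be unchanged. These requirements are linear in $\lambda$, and $\lambda\equiv1$ satisfies them. The conditional distributions given $U_0$ do not change, so admissibility is preserved. This gives the bound on $|\mc U_0|$.

Next fix $k$ and a value $u_0$. On the event $U_0=u_0$, multiply $p(u,x,y)$ by weights $\lambda(u_k)\ge0$ subject to the following requirements:
\begin{itemize}
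\item $\sum_{u_k}\lambda(u_k)p(u_k|y_k,u_0)=1$ for every $y_k$ with $p(y_k,u_0)>0$;
\item $p(x,u_0)$ is unchanged for every $x$;
\item $H(Y|U_A,U_0=u_0)$ is unchanged for every $A$ containing $k$.
\end{itemize}
The last requirement is linear because $p(y|u_0,u_A)$ is unaffected by the weights when $k\in A$. The first preserves \eqref{eq:adm}, and it also preserves the distribution of $(U_0,U_A,Y)$ when $k\notin A$. The chain $U\ra X\ra Y$ persists because the weights depend only on $u$.

There are at most $|\mc Y_k|+|\mc X|+2^{K-1}$ equations. Treating each pair $(k,u_0)$ in turn, and relabeling $U_k$ separately for each $u_0$, gives the bound on $|\mc U_k|$. None of the quantities $I(U_0,U_A;Y)$ has changed.

On fixed alphabets the admissible distributions form a compact set, and mutual information is continuous. Hence $\mc R^*(P)$ is closed. \done

\end{document}
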